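# Caching in Combination Networks: The Tradeoff Between Load and Number of Side-Information Phases

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a combination network, each cache-aided user reaches the server through $r$ out of $\mathsf H$ relays. Wan, Ji, Piantanida and Tuninetti deliver the Maddah-Ali–Niesen (MAN) multicast messages, each intended for $t+1$ users, in two phases: packets overheard in the first phase are side information in the second. Their load is within a factor $1+t/r$ of a cut-set bound. This paper determines how far this idea can go. We consider all deliveries of the MAN messages, linear or not, whose users process the relay signals separately in $d$ phases and keep decoded packets as side information. For two phases we find the optimal factor exactly as $\mathsf H\to\infty$. It equals $1+t/r$ if and only if $t\le r+2$. For every $d\ge3$ and large $\mathsf H$ we give a scheme and a converse that match up to absolute constants. With $t+1\ge2^r$, large $\mathsf H$ and at least as many files as users, the best deliveries with two, three, four, … phases exceed the optimal load of unrestricted caching schemes by factors $\Theta(r)$, $\Theta(\ln r)$, $\Theta(\ln\ln r)$, …. Within this class, $\ln^*r\pm O(1)$ phases are therefore necessary and sufficient for a gap independent of $r$.

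## I. Introduction

Coded caching turns the memories of the users into multicasting opportunities. In the MAN scheme [1], a server holds $N$ files and each of $K$ users can store $M$ of them. For $t=KM/N$, every demand is met by a collection of coded messages, one for each set of $t+1$ users.

In a *combination network* [2] these messages must cross a layer of $\mathsf H$ relays. There is one user for each set of $r$ relays, and the cost of a scheme is the load of its busiest link. If every message could be sent just once, the load would be

$$R_0:=\frac{K-t}{\mathsf H\,(t+1)}.$$

We call the ratio of a load to $R_0$ its *overhead*. The difficulty is that, for large $\mathsf H$, the users of a typical message have no relay in common.

**Related Work.** Schemes for combination networks based on network coding, on topology-aware message generation and on coded placement appear in [2], [4]–[7], and converses in [2], [5]. The *separation approach* [8] keeps the MAN placement and messages and designs only their transport.

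The closest work is [3], which follows this approach. It sends each packet once to create side information, and then serves the remaining users with multicasting gain $r$. Its overhead is at most $1+t/r$ and tends to this value as $\mathsf H\to\infty$. This gives order optimality for $t=O(r)$. It leaves open whether $r$ is the best gain of a second phase, and what further phases could achieve. We know of no earlier converse for these networks that depends on the number of phases.

Several of our tools come from elsewhere.

- The sums in our second phase are those of the multi-access caching scheme of [9], with first-phase relay signals in the role of caches.
- The two-phase converse combines the acyclic-ordering argument used in [5], [10] with the random-permutation proof of Bollobás's set-pair inequality [11].
- The multi-phase converse uses random restrictions, as in [12], and the sprinkling technique of percolation theory [13].

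The number of rounds of iterative erasure decoding has been studied for random ensembles in [14], [15]. Our converse applies to every encoder.

**Contributions and Paper Organization.** Section II defines $d$-phase deliveries of the MAN messages, a class that contains both schemes of [3]. Section III proves the following.

*Two phases:* As $\mathsf H\to\infty$, the optimal overhead tends to

$$\min_{1\le c\le t+1}\Big\{c+(t+1-c)\Big/\tbinom{c+r-1}{c}\Big\}.$$

The term $c=1$ is $1+t/r$, and it is the minimum exactly when $t\le r+2$ (Theorem 1).

*More phases:* Let $q=1-(t+1)^{-1/r}$ and let $\ln_k$ be the $k$-fold logarithm. For $d\ge3$ and $\mathsf H$ above an explicit threshold, the optimal overhead is

$$(1\pm\epsilon)\,\frac{\ln_{d-2}(rq)}{\ln(1/q)}\;\pm\;O_\epsilon\big((t+1)^{1/r}\big),$$

uniformly in $d$, $r$ and $t$ (Theorem 3).

*Order Optimality:* For $N\ge K$, a delivery with $2+\ln^*r$ phases is within an absolute constant of the best caching scheme, for all $\mathsf H$ and $t$. For $t+1\ge2^r$ and large $\mathsf H$, a constant gap requires $\ln^*r-O(1)$ phases (Corollary 1).

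Section IV gives numerical values and conclusions.

## II. System Model

**Notation Convention.** We write $[n]=\{1,\dots,n\}$, and $|\cdot|$ for the size of a set or the length of a string. The letter $\mathsf H$ is the number of relays, while $H(\cdot)$ is entropy in bits. Let $\ln_1x=\max\{1,\ln x\}$, let $\ln_k$ be its $k$-fold iterate, and let $\ln^*x$ be the least $k\ge1$ with $\ln_kx=1$.

**System Model.** There are $N\ge K=\binom{\mathsf H}{r}$ independent uniform files of $B$ bits, where $r\ge2$. We identify a user with its set $A\subseteq[\mathsf H]$ of $r$ relays. Each user caches $MB$ bits before the demands are known. The server then sends a string $X_h$ to relay $h$, which forwards it to its users. The load is $\max_h|X_h|/B$ for the worst demand. Its infimum over all placements and deliveries is $R^\star$.

Throughout, $t=KM/N\in[K-1]$ and $m:=t+1$. The MAN scheme produces a message $W_J$ of $B/\binom Kt$ bits for every set $J$ of $m$ users. User $A$ recovers its file from its cache and the messages $W_J$ with $A\in J$. The messages have total length $T=\mathsf HR_0B$, so the overhead is $\mathsf H\max_h|X_h|/T$.

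For distinct demands the messages are independent and uniform, which we assume in the converses. Our schemes work for all demands, with $B$ chosen so that all splittings are exact.

**Definition 1 ($d$-phase delivery).** The messages are cut into packets $w_i$ of arbitrary lengths, where $w_i$ belongs to $W_{J(i)}$. Each $X_h$ is an arbitrary function of the packets. For a set $S$ of relays, put $D_0(S)=\emptyset$ and

$$D_{\ell+1}(S)=\big\{i:\ w_i\text{ is a function of }(X_h,\,w_{D_\ell(S)})\text{ for some }h\in S\big\}.$$

The delivery has *$d$ phases* if the following holds for every packet $i$ and every user $A\in J(i)$. There are functions $f_h(w_i)$, $h\in A$, that together determine $w_i$, and each $f_h(w_i)$ is computable from $(X_h,w_{D_{d-1}(A)})$.

Thus $D_\ell(S)$ is the side information of a listener to $S$ after $\ell$ phases. It grows with both $\ell$ and $S$. The requirement holds in particular if $i\in D_d(A)$. It also lets a user collect fragments or linear combinations of a packet from its different relays in the last phase. Both schemes of [3], with coding coefficients fixed so that decoding succeeds, are two-phase deliveries.

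Let $\rho_d$ be the infimum of the overheads of $d$-phase deliveries, and let $R_d=\rho_dR_0$. Then $\rho_d\ge\rho_{d+1}\ge1$. By independence of the packets, the functions in Definition 1 satisfy

$$\sum_{h\in A}H(f_h(w_i))\ge|w_i|,\qquad I(w_i;X_h\mid w_{\mathcal E})\ge H(f_h(w_i))\tag{1}$$

for every set $\mathcal E\supseteq D_{d-1}(A)$ with $i\notin\mathcal E$.

## III. Novel Delivery Schemes and Converses

### A. High Level Description of the Proposed Schemes

In the two-phase scheme, each packet is first sent to $c$ relays. This costs $c$ transmissions and raises the gain of the second phase to $\binom{c+r-1}{c}$.

With more phases, we also create side information by coded transmissions. Packets are delivered to small groups of relays, which act as virtual users. Every real user that contains such a group learns its packets. Each phase uses the side information of smaller groups to serve larger ones.

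### B. Example 1

Let $r=2$ and $t=5$, and consider the messages whose six users are pairwise disjoint. In the first phase, each piece of such a message is sent to a set $\mathcal T$ of two relays, taken from two of its users. Four users still need the piece.

Write $Y^h_{A,\mathcal T}$ for bits that were sent to $\mathcal T$ and must reach user $A$ through relay $h$. One of the second-phase transmissions of relay 4 is

$$Y^4_{\{1,4\},\{2,3\}}\oplus Y^4_{\{2,4\},\{1,3\}}\oplus Y^4_{\{3,4\},\{1,2\}}.$$

User $\{1,4\}$ has overheard the last two terms from relay 1, so it decodes the first. The other two users proceed in the same way. The cost per message bit is $2+4/3=10/3$, compared with $7/2$ in [3].

### C. Detailed Description of the Two-Phase Scheme

Call $J$ *disjoint* if its users are pairwise disjoint, and let $\pi$ be the fraction of such sets. Two distinct random users intersect with probability at most $r^2/\mathsf H$, so

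$$1-\pi\le\tbinom m2\,r^2/\mathsf H.\tag{2}$$

If $J$ is not disjoint, we send $W_J$ separately to each of its users, split equally over that user's relays. For the disjoint sets, fix $c\in[m]$.

*First phase:* Split $W_J$ into equal pieces $W_{J,\mathcal T}$. Here $\mathcal T$ ranges over the sets formed by choosing $c$ users of $J$ and one relay from each. Send $W_{J,\mathcal T}$ to every relay in $\mathcal T$.

*Second phase:* For a user $A$ and a $c$-set $\mathcal T$ disjoint from $A$, concatenate all pieces $W_{J,\mathcal T}$ with $A\in J$. By symmetry, these strings have a common length. Cut each into $r$ equal parts $Y^h_{A,\mathcal T}$, $h\in A$. For each relay $h$ and each set $Q\subseteq[\mathsf H]\setminus\{h\}$ of size $c+r-1$, send to $h$ the sum

$$\bigoplus_{\mathcal T\subseteq Q,\ |\mathcal T|=c}Y^h_{(Q\setminus\mathcal T)\cup\{h\},\,\mathcal T}.$$

Every other $c$-subset of $Q$ meets $Q\setminus\mathcal T$. Hence user $(Q\setminus\mathcal T)\cup\{h\}$ knows all terms except its own.

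*Performance:* Each piece is needed by $m-c$ users in the second phase, and each sum has $\binom{c+r-1}{c}$ terms. All relays carry the same load. With the best $c$, the overhead is $\pi\phi+(1-\pi)m$, where

$$\phi:=\min_{c\in[m]}\Big\{c+(m-c)\Big/\tbinom{c+r-1}{c}\Big\}.$$

### D. Optimality Results for the Two-Phase Scheme

**Theorem 1.** *For all $\mathsf H$, $r$ and $t$,*

$$\pi\phi\le\rho_2\le\pi\phi+(1-\pi)m.$$

*In particular, $\rho_2\to\phi$ as $\mathsf H\to\infty$ with $r,t$ fixed. Moreover, $\phi=1+t/r$ if and only if $t\le r+2$.*

*Proof.* The upper bound was shown above. For the lower bound, take any two-phase delivery. Let $\mathcal T_i=\{h:i\in D_1(\{h\})\}$ and $c_i=|\mathcal T_i|$.

Fix a relay $h$. Order the relays with $h$ first and the others uniformly at random. Order the packets by the position of the earliest relay of $\mathcal T_i$. Break ties arbitrarily, and put the packets with $\mathcal T_i=\emptyset$ last. For each such order, the chain rule gives

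$$|X_h|\ge\sum_iI(w_i;X_h\mid\text{packets before }i).\tag{3}$$

If $h\in\mathcal T_i$, the term of packet $i$ equals $|w_i|$. Suppose instead that $h\in A\in J(i)$ and $A\cap\mathcal T_i=\emptyset$. With probability $1/\binom{c_i+r-1}{c_i}$, all of $A\setminus\{h\}$ precedes all of $\mathcal T_i$. In that event every packet of $D_1(A)$ precedes $i$, so by (1) the term is at least $H(f_h(w_i))$.

Take expectations in (3) and sum over $h$. If $J(i)$ is disjoint, at least $m-c_i$ of its users avoid $\mathcal T_i$, and no relay belongs to two of them. By (1), packet $i$ then contributes at least

$$|w_i|\Big(c_i+\max\{m-c_i,0\}\Big/\tbinom{c_i+r-1}{c_i}\Big)\ge\phi\,|w_i|.$$

For $c_i=0$ or $c_i>m$, the last inequality holds because $\phi\le m$. Hence $\sum_h|X_h|\ge\pi\phi T$. The limit follows from (2).

Finally, the term $c=1$ in $\phi$ is at most the term $c=2$ if and only if

$$1+\frac tr\le2+\frac{2(t-1)}{r(r+1)},$$

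which is equivalent to $t\le r+2$. In that case $1+t/r\le3$, so no $c\ge3$ does better. ∎

### E. Example 2

Let $r=10$, $m=1000$ and $\mathsf H\to\infty$. By Theorem 1, the best two-phase overhead is $4+996/715\approx5.39$. Three phases do better.

*First phase:* Send every bit to three relays, at cost 3.

*Second phase:* Deliver every bit to ten triples of relays. A triple acts as a user with three relays, so the gain is $\binom{3+2}{2}=10$ and the cost is 1.

*Third phase:* A real user views its ten relays as one transmitter, three single relays and two triples. The single relays give gain $\binom{3+3}{3}=20$, and the triples give gain $\binom{10+2}{2}=66$. These gains multiply, as shown next.

The overhead is $3+1+1000/1320\approx4.76$.

### F. Detailed Description of the Multi-Phase Scheme

Let $\theta=\mathsf H^r/(r!\,K)$. Since $K\ge(\mathsf H/r)^r$, we have $\theta\le e^r$. Since $1/\theta\ge1-r^2/(2\mathsf H)$, we have $\theta\le2$ when $\mathsf H\ge r^2$.

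Choose positive integers $r_k$ and $\lambda_k$ for $k<d$, and set $r_d=r$ and $\lambda_d=\theta m$. For $k<\ell\le d$, choose integers $u_{\ell k}\ge0$ such that

$$\sum_{k<\ell}u_{\ell k}r_k<r_\ell,\qquad\text{and put}\quad g_\ell:=\prod_{k<\ell}\binom{\lambda_k+u_{\ell k}}{u_{\ell k}}.\tag{4}$$

A *$k$-block* is a tuple in $[\mathsf H]^{r_k}$, with repetitions allowed. A *label* is a tuple $G=(G_1,\dots,G_{d-1})$, where $G_k$ is an arbitrary ordered list of $\lambda_k$ $k$-blocks. Split every message equally among the labels. The packets are single bits. For $\ell<d$, phase $\ell$ will ensure the following property.

> $(\mathrm P_\ell)$ If $S$ contains all entries of some block in $G_\ell$, then all bits with label $G$ lie in $D_\ell(S)$.

*Requests in phase $\ell$:* For an $\ell$-block $\mathbf a$ and a prefix $G_{<\ell}=(G_1,\dots,G_{\ell-1})$, define a string $Y(\mathbf a,G_{<\ell})$ as follows.

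- For $\ell<d$, it consists of all bits whose label has this prefix and has $\mathbf a$ in $G_\ell$.
- For $\ell=d$, take the bits with label $G$ wanted by a user $A$, and split them equally among the $r!$ orderings $\mathbf a$ of $A$. A block with repeated entries gets the empty string.

Let $L_\ell$ be the number of prefixes. In both cases the string has length at most $T\lambda_\ell/(L_\ell\mathsf H^{r_\ell})$. For $\ell<d$ this is a union bound. For $\ell=d$ it holds because a user wants $Tm/K$ bits. Pad every string with zeros to this length.

A *pattern* is a tuple $\mathcal P=(\mathcal P_k)_{k<\ell}$, where $\mathcal P_k$ is a $u_{\ell k}$-subset of $[\lambda_k+u_{\ell k}]$. Cut every string $Y$ into $g_\ell$ equal parts $Y_{\mathcal P}$, one for each pattern.

*Transmissions in phase $\ell$:* Let $Q=(Q_k)_{k<\ell}$, where $Q_k$ is a list of $\lambda_k+u_{\ell k}$ $k$-blocks. Let $\mathbf b$ be a tuple of $r_\ell-\sum_ku_{\ell k}r_k\ge1$ relays. Write $Q_{\mathcal P}$ for the blocks in the positions $\mathcal P$, and $Q_{-\mathcal P}$ for the lists that remain when these blocks are removed. The concatenation $(\mathbf b,Q_{\mathcal P})$ is an $\ell$-block, and $Q_{-\mathcal P}$ is a prefix. For every $(\mathbf b,Q)$, send

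$$\bigoplus_{\mathcal P}Y_{\mathcal P}\big((\mathbf b,Q_{\mathcal P}),\,Q_{-\mathcal P}\big)\tag{5}$$

to the first relay of $\mathbf b$.

*Decoding:* For fixed $\mathcal P$, the map $(\mathbf b,Q)\mapsto((\mathbf b,Q_{\mathcal P}),Q_{-\mathcal P})$ is a bijection onto the pairs $(\mathbf a,G_{<\ell})$. So $Y_{\mathcal P}(\mathbf a,G_{<\ell})$ occurs in exactly one sum (5), and this sum goes to a relay of $\mathbf a$.

For any other pattern $\mathcal P'$, there is a $k$ with $\mathcal P_k\not\subseteq\mathcal P'_k$. The $k$-th list of $Q_{-\mathcal P'}$ therefore contains a block that is part of $\mathbf a$. By $(\mathrm P_k)$, a listener to the relays of $\mathbf a$ already knows the term of $\mathcal P'$. It cancels all such terms and decodes its own. By induction, this proves $(\mathrm P_\ell)$ for $\ell<d$, and shows that every user is served in phase $d$.

*Performance:* Phase $\ell$ has $\mathsf H^{r_\ell}L_\ell$ sums, spread equally over the relays. Their total length is $T\lambda_\ell/g_\ell$. This proves the following theorem.

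**Theorem 2.** *For all $\mathsf H$, $r$, $t$ and all parameters satisfying (4),*

$$\rho_d\le\sum_{\ell=1}^d\frac{\lambda_\ell}{g_\ell}.$$

**Remark 1.** Since $\min\{2,1+t/r\}\le\phi\le1+t/r$, the limiting two-phase overhead tends to 1 if and only if $t=o(r)$. With three phases, $\ln m=o(\sqrt r)$ suffices. To see this, let $u=\lceil\log_2m\rceil\le r/2$ and $\mathsf H\ge r^2$. Take $r_1=\lambda_1=1$, $r_2=\lfloor r/(2u)\rfloor$, $u_{21}=r_2-1$, $\lambda_2=u_{32}=u$ and $u_{31}=r-1-ur_2$. Then $g_2\ge r/(4u)$ and $g_3\ge mr/2$, so $\rho_3\le1+4(u^2+1)/r$.

### G. Optimality Results for the Multi-Phase Scheme

Put

$$p=m^{-1/r},\qquad q=1-p,\qquad n=rq,\qquad\Lambda_d=\frac{\ln_{d-2}n}{\ln(1/q)}.$$

**Theorem 3.** *For every $\epsilon>0$ there is a constant $C_\epsilon$ such that, for all $d\ge3$, $r\ge2$, $t\ge1$ and $\mathsf H\ge r^2e^{n}m^{1/r}$,*

$$(1-\epsilon)\Lambda_d-C_\epsilon m^{1/r}\ \le\ \rho_d\ \le\ (1+\epsilon)\Lambda_d+C_\epsilon m^{1/r}.$$

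It suffices to prove this for $\epsilon\le1/10$, with factors $1\pm O(\epsilon)$. Below, $C$ denotes constants that depend only on $\epsilon$. We often use $\ln(1/q)\ge p$.

#### 1) Proof of the converse

We track the fraction of the message bits that a random set of relays has not yet decoded. Lemma 1 limits how much one phase can reduce this fraction. Lemma 2 shows that it must be very small before the last phase begins.

Fix a $d$-phase delivery with overhead $\rho$. Draw a packet $i$ with probability $|w_i|/T$, so that $J(i)$ is uniform. Independently, let $S_x$ contain each relay independently with probability $x$. Define

$$\sigma_\ell(x)=\Pr[i\notin D_\ell(S_x)],\qquad\kappa_\ell(i,S)=\frac1{|w_i|}\sum_{h\in S}I\big(w_i;X_h\mid w_{D_\ell(S)}\big).$$

For $x<1$ we have $\sigma_\ell(x)>0$, because $S_x$ may be empty. Independence of the packets gives $\sum_iI(w_i;X_h\mid w_{\mathcal E})\le|X_h|$ for every $\mathcal E$. Therefore

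$$\mathbb E\,\kappa_\ell(i,S_x)\le x\rho.\tag{6}$$

**Lemma 1.** *For $x,\delta\in(0,1)$ and $\ell\ge1$,*

$$\sigma_1(x)\ge(1-x)^\rho,\qquad\sigma_{\ell+1}\big((1-\delta)x\big)\ge\sigma_\ell(x)\,\delta^{\,x\rho/\sigma_\ell(x)}.$$

*Proof.* Let $c_i$ be the number of relays whose signal alone determines $w_i$. By (6) with $\ell=0$ and $x=1$, we have $\mathbb Ec_i\le\rho$. Jensen's inequality gives $\sigma_1(x)=\mathbb E(1-x)^{c_i}\ge(1-x)^\rho$.

Next, delete each relay of $S=S_x$ independently with probability $\delta$. The remaining set $S'$ is distributed as $S_{(1-\delta)x}$. Suppose $i\notin D_\ell(S)$, and call $h\in S$ a *helper* if $(X_h,w_{D_\ell(S)})$ determines $w_i$. There are at most $\kappa_\ell(i,S)$ helpers, so all of them are deleted with probability at least $\delta^{\kappa_\ell(i,S)}$. In that event $i\notin D_{\ell+1}(S')$, because $D_\ell(S')\subseteq D_\ell(S)$.

By (6), the mean of $\kappa_\ell$ given $i\notin D_\ell(S)$ is at most $x\rho/\sigma_\ell(x)$. Jensen's inequality, applied under this conditioning, completes the proof. ∎

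**Lemma 2.** *Let $x\in(0,1)$ and $\zeta=mx^r$. If $\zeta\ge1$ and $\mathsf Hx\ge r^2\zeta^2$, then*

$$\sigma_{d-1}(x)\le(4x\rho+16)/\zeta.$$

*Proof.* Let $Z$ be the number of users of $J(i)$ contained in $S_x$, and let $V$ be the number of unordered intersecting pairs among them. Then $\mathbb EZ=\zeta$.

Two given distinct users both lie in $J(i)$ with probability at most $(m/K)^2$. The fraction of users that share exactly $k$ relays with a given user is at most $\binom rk(r/\mathsf H)^k$. Hence

$$2\,\mathbb EV\le\zeta^2\sum_{k=1}^r\binom rk\Big(\frac r{\mathsf Hx}\Big)^k\le\zeta^2\big(e^{r^2/(\mathsf Hx)}-1\big)\le2.$$

It follows that $\operatorname{Var}Z\le\zeta+2\,\mathbb EV\le3\zeta$. Chebyshev's inequality gives $\Pr[Z<\zeta/2]\le12/\zeta$, and Markov's inequality gives $\Pr[V>\zeta/4]\le4/\zeta$.

So with probability at least $1-16/\zeta$, the set $S_x$ contains at least $Z-V\ge\zeta/4$ pairwise disjoint users of $J(i)$. If in addition $i\notin D_{d-1}(S_x)$, each of these users contributes at least 1 to $\kappa_{d-1}(i,S_x)$, by (1). Now (6) yields $(\sigma_{d-1}(x)-16/\zeta)\,\zeta/4\le x\rho$. ∎

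We apply the lemmas at the densities

$$x_\ell=p\exp\big(\epsilon q(\tfrac12+2^{-\ell})\big),\qquad\ell\ge1.$$

They satisfy $p\le x_\ell\le x_1$ and $1-x_1\ge q(1-2\epsilon p)>0$. Put $s=\rho\ln\frac1{1-x_1}$. Since $\rho\ge1$,

$$\max\{x_\ell\rho,\ \ln(1/q)\}\le s\le(1+4\epsilon)\,\rho\ln(1/q).\tag{7}$$

Let $z_\ell=\ln(1/\sigma_\ell(x_\ell))$. Use Lemma 1 with $\delta=1-x_{\ell+1}/x_\ell\ge\epsilon q2^{-\ell-2}$. It gives $z_1\le s$ and

$$z_{\ell+1}\le z_\ell+se^{z_\ell}\ln(1/\delta)\le e^{z_\ell}\Big(1+s\big(s+\ell+\ln\tfrac4\epsilon\big)\Big).\tag{8}$$

At $x=x_{d-1}$ we have $e^{\epsilon n/2}\le\zeta\le e^{\epsilon n}$. The assumption on $\mathsf H$ lets us apply Lemma 2, so

$$\epsilon n/2\le z_{d-1}+\ln(4s+16).\tag{9}$$

Define a tower by $\tau_1=(1+\epsilon)s+C$ and $\tau_{\ell+1}=e^{\tau_\ell}$. Choose $C$ so large that, for all $s\ge0$, both $\ln(4s+16)$ and $e^s(1+s(s+1+\ln\frac4\epsilon))$ are at most $\epsilon\tau_2/4$. Then $z_2\le\epsilon\tau_2/4$.

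Since $\tau_\ell\ge s+C+\ell-1$, the last factor in (8) is at most $\tau_\ell^2$ for large $C$. Hence $z_\ell\le\epsilon\tau_\ell/4$ implies

$$z_{\ell+1}\le\tau_\ell^2e^{\tau_\ell/2}\le\epsilon\tau_{\ell+1}/4,$$

again for large $C$. By induction, $z_{d-1}\le\epsilon\tau_{d-1}/4$, and (9) gives $n\le\tau_{d-1}$. Taking $d-2$ logarithms and using (7), we obtain

$$\ln_{d-2}n\le\tau_1\le(1+\epsilon)(1+4\epsilon)\,\rho\ln(1/q)+C.$$

Dividing by $\ln(1/q)\ge p$ proves the converse. ∎

#### 2) Proof of achievability

We prove the upper bound, with $1/p$ in place of $m^{1/r}$, for every $\mathsf H$ and every $p\in(0,1)$ such that

$$\theta m\le2p^{-r}.\tag{10}$$

Here $q$, $n$ and $\Lambda_d$ are defined from this $p$. Under the assumption of Theorem 3 we have $\theta\le2$, so $p=m^{-1/r}$ satisfies (10).

We need one elementary estimate. Let $x\in(0,1)$, let $c\ge1/x$ and $j\ge0$ be integers, and let $y\ge\max\{2,j(1-x)\}$. Then

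$$x^{-j}\le(2y)^{2y}\tbinom{c+j}{j}.\tag{11}$$

Indeed, if $x\ge1/2$, then $x^{-j}\le e^{2j(1-x)}\le e^{2y}$. If $x<1/2$, then $j\le2y$ and $x^{-j}\le c^j\le j!\binom{c+j}{j}$.

Let $n_0$ be sufficiently large in terms of $\epsilon$. Write $n_\ell=qr_\ell$ and $\bar n_\ell=\max\{n_\ell,n_0\}$.

*Levels $3$ to $d$.* Start from $r_d=r$ and $p_d=p$. As long as $\ell>3$ and $n_\ell\ge n_0$, set

$$r_{\ell-1}=\Big\lceil\frac{(\ln n_\ell)^{1+\epsilon}}{q}\Big\rceil,\qquad p_{\ell-1}=p_\ell\,e^{-2q(\ln n_\ell)^{-\epsilon}},\qquad\lambda_{\ell-1}=\big\lceil p_{\ell-1}^{-r_{\ell-1}}\big\rceil.$$

If this stops above level 3, we use fewer phases and renumber so that the last level reached is level 3. In that case $\bar n_3=n_0$.

For $\ell\ge4$ we have $n_{\ell-1}\le(\ln n_\ell)^{1+\epsilon}+1$, and so

$$\ln n_{\ell-1}\le(1+2\epsilon)\ln\frac{\ln n_\ell}{1+2\epsilon}\le\frac12\ln n_\ell.$$

Iterating the first inequality gives, with the original $d$,

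$$\ln\bar n_3\le(1+2\epsilon)\ln_{d-2}n+C.\tag{12}$$

The second gives $\ln n_\ell\ge2^{\ell-4}\ln n_0$ for $\ell\ge4$. Hence $\sum_{\ell\ge4}2(\ln n_\ell)^{-\epsilon}\le\epsilon$ and $\sum_{\ell\ge4}1/n_\ell\le1$. In particular $p_\ell\ge pe^{-\epsilon q}$. With $q_\ell=1-p_\ell$, it follows that

$$p/2\le p_\ell\le p,\qquad q\le q_\ell\le q(1+\epsilon p),\qquad\ln(1/q_3)\ge(1-\epsilon)\ln(1/q).\tag{13}$$

*Levels $1$ and $2$.* Set $r_1=1$ and

$$\lambda_1=c=\Big\lceil\frac2p+\frac{(1+\epsilon)\ln\bar n_3}{\ln(1/q_3)}\Big\rceil.$$

Then $c\ge1/p_\ell$ for all $\ell\ge3$, and $cp_3\le2\ln\bar n_3$. By (12) and (13), phase 1 costs

$$c\le(1+O(\epsilon))\Lambda_d+C/p.$$

The numbers $\binom{c+v}{v}p_3^vq_3^{c+1}$, $v\ge0$, form a negative binomial distribution with mean $\mu=(c+1)p_3/q_3$. The largest of them occurs at $v=\lfloor cp_3/q_3\rfloor$. It is at least $1/(4\mu+2)$, because at least half of the mass lies in $[0,2\mu]$. For this $v$,

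$$\binom{c+v}{v}p_3^v\ge\frac{q_3^{-c}}{4cp_3+4}\ge\frac{\bar n_3^{1+\epsilon}}{8\ln\bar n_3+4}\ge6\bar n_3.\tag{14}$$

Set $r_2=v+1$, $u_{21}=v$ and $\lambda_2=\lceil1/p_3\rceil\binom{c+v}{v}$. Phase 2 then costs $\lceil1/p_3\rceil\le3/p$. We also have $1/2\le n_2\le2\ln\bar n_3+1$.

*Cost of phase $\ell\ge3$.* Write $r_\ell-1=ur_{\ell-1}+j$ with $0\le j<r_{\ell-1}$. Take $u_{\ell,\ell-1}=u$ and $u_{\ell1}=j$, and let the other $u_{\ell k}$ be zero. We claim that

$$\lambda_{\ell-1}\ge e\,u\,p_\ell^{-r_{\ell-1}}.$$

For $\ell=3$, this follows from (14) and $u\le n_3/n_2\le2n_3$. For $\ell\ge4$, it follows from $u\le n_\ell$ and $\lambda_{\ell-1}\ge n_\ell^2\,p_\ell^{-r_{\ell-1}}$. Consequently

$$\binom{\lambda_{\ell-1}+u}{u}\ge e^u\,p_\ell^{-ur_{\ell-1}}.$$

Let $y=(\ln\bar n_\ell)^2$, so that $jq_\ell\le2n_{\ell-1}\le y$. We have $\lambda_\ell\le2p_\ell^{-r_\ell}$, using (10) at the top level. Applying (11) with $x=p_\ell$ gives

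$$\frac{\lambda_\ell}{g_\ell}\le\frac4p\,e^{-u}(2y)^{2y}.$$

If $n_\ell\ge n_0$, then $u\ge n_\ell/y-1$, and the right side is at most $1/(pn_\ell)$. Otherwise $\ell=3$, and the right side is at most $C/p$. So all phases after the first cost at most $C/p$ in total. Theorem 2 completes the proof. ∎

#### 3) Comparison with unrestricted schemes

**Corollary 1.** *Let $N\ge K$. The following statements hold with absolute implied constants.*

*(a) For all $\mathsf H,r,t$ and $d\ge3$, we have $R_d=O(\ln_{d-2}r)\,R^\star$. In particular, $R_d=O(R^\star)$ for $d=2+\ln^*r$.*

*(b) Under the assumptions of Theorem 3, $\rho_d=\Theta(\Lambda_d+m^{1/r})$.*

*(c) Let $m\ge2^r$ and $\mathsf H\ge r^2e^rm^{1/r}$. Then $R_d=\Theta(\ln_{d-2}r)\,R^\star$ for every $d\ge3$. If also $\mathsf H\ge r^2m^2$, then $R_2=\Theta(r)\,R^\star$.*

*Proof.* Let $p=m^{-1/r}$. We use the cut-set bound of [1], [2]. If $s$ users are connected only to a given set of $k$ relays, then $kR^\star\ge s(1-M/\lfloor N/s\rfloor)$. Recall that $K^{1/r}\le e\mathsf H/r$.

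- If $K<4m$, take $s=1$ and $k=r$. Then $R_0/p\le4e(1-t/K)/r\le4eR^\star$.
- Otherwise, take $s=\lfloor K/(4m)\rfloor$ and $k=\min\{\mathsf H,\lceil rs^{1/r}\rceil\}$. Then $\binom kr\ge s$ and $k\le\frac32e\mathsf Hp$. Also $kR^\star\ge s/2\ge K/(16m)$.

In both cases,

$$R^\star\ge R_0/(66p).\tag{15}$$

Since $\theta\le e^r$, the value $p/e$ always satisfies (10). The achievability proof thus gives $\rho_d=O(\ln_{d-2}r)/p$. Together with (15), this proves (a), and it shows that $R^\star=\Theta(R_0/p)$.

Part (b) follows from Theorem 3 with $\epsilon=1/2$ and from $\rho_d\ge1/(66p)$.

In (c) we have $p\le1/2$. Hence $p\le\ln(1/q)\le2p$ and $r/2\le n\le r$. Since $\ln_1(x/2)\ge\frac12\ln_1x$, we get $\Lambda_d=\Theta(\ln_{d-2}r)/p$. The claim for $d\ge3$ follows from (b).

For $d=2$, Theorem 2 with $r_1=1$, $\lambda_1=\lceil r/p\rceil$ and $u_{21}=r-1$ gives $\rho_2=O(r/p)$. Conversely, $\rho_2\ge\phi/2$ by (2) and Theorem 1. Let $c$ attain $\phi$, and put $g=\binom{c+r-1}{c}$ and $x=3p/2\le3/4$. Then $m\le\phi g$ and $gx^{r-1}\le(1-x)^{-c-1}\le e^{4x\phi}$. Thus

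$$(3/2)^r=mx^r\le x\phi\,e^{4x\phi}\le e^{5x\phi},$$

which gives $\phi=\Omega(r/p)$. ∎

**Remark 2.** In the regime of (c), a gap $R_d/R^\star\le\Gamma$ forces $\ln_{d-2}r=O(\Gamma)$, and so $d\ge\ln^*r-O_\Gamma(1)$. Theorem 3 also gives the leading constant in this regime. For fixed $d\ge3$ and $r\to\infty$,

$$\rho_d=(1+o(1))\,\frac{\ln_{d-2}r}{-\ln\big(1-(t+1)^{-1/r}\big)}.$$

## IV. Numerical Comparisons and Conclusions

The table lists overheads in the limit $\mathsf H\to\infty$. The three-phase values come from Theorem 2 with $r_1=1$, $u_{21}=r_2-1$ and $u_{31}=r-1-u_{32}r_2$. They are achievable, but we do not claim that they are optimal.

| $r$ | $t+1$ | $1+t/r$, from [3] | Best two-phase | Three-phase | $(\lambda_1,r_2,\lambda_2,u_{32})$ |
|---|---|---|---|---|---|
| 2 | $10^2$ | 50.5 | 18.10 | – | – |
| 10 | $10^3$ | 100.9 | 5.39 | 4.76 | $(3,3,10,2)$ |
| 10 | $10^6$ | 100000.9 | 15.01 | 11.39 | $(7,3,108,2)$ |
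| 100 | $10^6$ | 10000.99 | 4.23 | 2.29 | $(2,10,10,7)$ |

In the limit of many relays, the factor $1+t/r$ of [3] is the best possible with two phases precisely when $t\le r+2$. For $t+1\ge2^r$, two phases lose a factor of order $r$ against unrestricted schemes, and each further phase replaces this loss by its logarithm.

The converses of Theorems 1 and 3 concern the separation approach and the decoders of Definition 1. They do not cover decoders that cancel interference by adding the signals of several relays, such as the interference elimination scheme of [5]. Our schemes also need very long files. The best $d$-phase load when $\mathsf H$ is below the threshold of Theorem 3 remains open.

## References

[1] M. A. Maddah-Ali and U. Niesen, "Fundamental limits of caching," *IEEE Trans. Inf. Theory*, 2014.

[2] M. Ji, M. F. Wong, A. M. Tulino, J. Llorca, G. Caire, M. Effros, and M. Langberg, "On the fundamental limits of caching in combination networks," *IEEE SPAWC*, 2015.

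[3] K. Wan, M. Ji, P. Piantanida, and D. Tuninetti, "Caching in combination networks: A novel delivery by leveraging the network topology," arXiv:1802.10479.

[4] A. A. Zewail and A. Yener, "Coded caching for combination networks with cache-aided relays," *IEEE ISIT*, 2017.

[5] K. Wan, D. Tuninetti, M. Ji, and P. Piantanida, "Combination networks with end-user-caches: Novel achievable and converse bounds under uncoded cache placement," arXiv:1701.06884.

[6] K. Wan, M. Ji, P. Piantanida, and D. Tuninetti, "Caching in combination networks: Novel multicast message generation and delivery by leveraging the network topology," arXiv:1710.06752.

[7] K. Wan, M. Ji, P. Piantanida, and D. Tuninetti, "On the benefits of asymmetric coded cache placement in combination networks with end-user caches," arXiv:1802.10474.

[8] N. Naderializadeh, M. A. Maddah-Ali, and A. S. Avestimehr, "On the optimality of separation between caching and delivery in general cache networks," *IEEE ISIT*, 2017.

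[9] P. N. Muralidhar, D. Katyal, and B. S. Rajan, "Maddah-Ali-Niesen scheme for multi-access coded caching," arXiv:2101.08723.

[10] F. Brunero and P. Elia, "Fundamental limits of combinatorial multi-access caching," *IEEE Trans. Inf. Theory*, 2023.

[11] B. Bollobás, "On generalized graphs," *Acta Math. Acad. Sci. Hungar.*, 1965.

[12] J. Katz and L. Trevisan, "On the efficiency of local decoding procedures for error-correcting codes," *ACM STOC*, 2000.

[13] M. Aizenman, J. T. Chayes, L. Chayes, J. Fröhlich, and L. Russo, "On a sharp transition from area law to perimeter law in a system of random surfaces," *Commun. Math. Phys.*, 1983.

[14] I. Sason and G. Wiechman, "Bounds on the number of iterations for turbo-like ensembles over the binary erasure channel," arXiv:0711.1056.

[15] J. Jiang, M. Mitzenmacher, and J. Thaler, "Parallel peeling algorithms," arXiv:1302.7014.
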